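# ON THE LIMITS OF CONSERVATIVE LEARNING OF MINIMAL GRAMMARS WITH RESPECT TO ADDITIVE PREORDERING RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dziemidowicz-Gryz proved that, for linear preorderings satisfying three conditions, the minimal categorial grammars are learned from structures by a conservative function which always conjectures a grammar minimal for the data. We determine how far linearity can be weakened for additive preorderings satisfying her finite elasticity condition. Additive preorderings compare the numbers of types assigned to the symbols, and are strictly monotone and invariant under translation. For them, the function succeeds with every rule for breaking ties iff the strict order is a weak order, and with some rule iff it is an interval order. In all remaining cases, including Kanazawa's componentwise order over two or more symbols, a successful learner which always conjectures grammars minimal for the data must violate conservativeness an unbounded number of times.

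**Keywords:** categorial grammar, minimal grammar, conservative learning function, interval order, lower bound.

## 1. Introduction

The unification procedure of (Buszkowski & Penn, 1990) produces finitely many categorial grammars from a sample of structures. Kanazawa (1998) used it to learn the grammars of least cardinality. His learner chooses a smallest grammar for the sample and keeps it until the data refute it. He also asked whether the *minimal* grammars are learnable, where grammars are compared componentwise by the numbers of types which they assign to the symbols.

Dziemidowicz (2002) studied the computation of grammars minimal with respect to a preordering. Dziemidowicz-Gryz (2015) proved that Kanazawa's method works for every *linear* preordering satisfying conditions (G1)–(G3), recalled in section 4. The lower bounds known to us for this method concern its running time (Costa Florêncio & Fernau, 2012).

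In this paper we show where the method ceases to be correct. For additive preorderings satisfying (G3) there are exactly three cases (theorem 7.4).

1. The strict order is a weak order, that is, the strict part of a linear preordering. Then the method works however ties are broken.
2. The strict order is an interval order but not a weak order. Then some rules for breaking ties work and others fail.
3. The strict order is not an interval order. Then no conservative learner which always conjectures grammars minimal for the data succeeds, even if it is not computable. No fixed number of non-conservative steps helps.

Over at least two symbols, Kanazawa's order falls under the third case. For this order a conservative learner fails even if its conjectures may exceed minimal ones by a fixed number of type assignments (theorem 7.5). These lower bounds concern learners with minimal or nearly minimal conjectures. They do not say that Kanazawa's class cannot be learned by other means.

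Sections 2, 3 and 4 contain definitions and basic facts. In section 5 we prove the positive results. In section 6 we construct samples for which both the sizes of the competing grammars, up to a common translation, and the inclusions between their languages are prescribed. In section 7 we derive the lower bounds and give examples.

## 2. Learnability Theory

We use the model of (Gold, 1967) in the form given in (Kanazawa, 1998). The data are functor-argument structures, and $FL(G)$ is the set of structures generated by a grammar $G$ (see section 3).

A *learning function* $\varphi$ assigns a grammar to every non-empty finite sequence of structures. Thus our learning functions are total. They need not be computable unless we say so.

A *text* for $L$ is an infinite sequence whose set of terms is $L$. The function $\varphi$ *identifies* $L$ if, on every text for $L$, its values on initial segments are eventually equal to one grammar $G$ with $FL(G)=L$. It *learns* a class $\mathcal G$ if it identifies the language of every member of $\mathcal G$, with limit grammars in $\mathcal G$.

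A *retraction* of $\varphi$ on $\langle T_0,T_1,\dots\rangle$ is an index $i$ such that

$$T_{i+1}\in FL(\varphi(\langle T_0,\dots,T_i\rangle))\quad\text{and}\quad \varphi(\langle T_0,\dots,T_{i+1}\rangle)\ne\varphi(\langle T_0,\dots,T_i\rangle).$$

A function without retractions is *conservative*. As in (Angluin, 1980), a conservative function cannot identify $L$ if it conjectures a proper superset of $L$ on data from $L$.

A class of languages has *finite elasticity* if there are no structures $S_0,S_1,\dots$ and languages $L_0,L_1,\dots$ in the class with $S_n\notin L_n$ and $S_0,\dots,S_n\in L_{n+1}$ for all $n$. The next lemma is standard.

**Lemma 2.1.**
Let $\varphi$ be conservative. Suppose that on a text for $L$ each conjecture generates all data received so far, and that the conjectured languages lie in a class with finite elasticity. Then $\varphi$ converges on this text to a grammar $H$ with $L\subseteq FL(H)$.

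*Proof.* Suppose that the conjecture changes infinitely often. Let $H_0,H_1,\dots$ be the successive conjectures and $S_n$ the datum on which $H_n$ is abandoned. Then $S_n\notin FL(H_n)$ and $S_0,\dots,S_n\in FL(H_{n+1})$, contrary to finite elasticity. So there is a last conjecture, and it generates every datum. $\square$

## 3. Classical Categorial Grammars and Unification

*Types* are built from variables and the constant $t$ by $/$ and $\backslash$. Fix a finite non-empty alphabet $\Sigma$. A *grammar* $G$ assigns a finite set of types $I_G(c)$ to each $c\in\Sigma$. We identify $G$ with the set of its assignments and write $|G|$ for their number. The vector $v(G)\in\mathbb N^\Sigma$ is given by $v(G)(c)=|I_G(c)|$.

Vectors are ordered componentwise by $\le$, and $u<w$ means $u\le w$ and $u\neq w$. We write $e_c$ for the unit vectors and $\mathbf 1$ for their sum.

The set $\Sigma^F$ of *structures* is generated from $\Sigma$ by the operations $(X,Y)_1$ and $(X,Y)_2$. The set $T_G(X)$ of types of $X$ is defined by:

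- $T_G(c)=I_G(c)$,
- $B\in T_G((X,Y)_1)$ iff $B/A\in T_G(X)$ for some $A\in T_G(Y)$,
- $B\in T_G((X,Y)_2)$ iff $A\backslash B\in T_G(Y)$ for some $A\in T_G(X)$.

We put $FL(G)=\{X: t\in T_G(X)\}$ and say that $G$ *covers* $L$ if $L\subseteq FL(G)$.

We write $G\sqsubseteq G'$ if $\sigma(G)\subseteq G'$ for a substitution $\sigma$ which is injective on each set $I_G(c)$. This implies $v(G)\le v(G')$ and $FL(G)\subseteq FL(G')$.

A *sample* is a finite non-empty set $D\subseteq\Sigma^F$. To obtain its *general form* $GF(D)$, give the type $t$ to the members of $D$ and distinct variables to all occurrences of arguments. This determines the types of all functors, and $GF(D)$ collects the resulting types of the symbols.

Let $R_D$ be the set of pairs of types assigned by $GF(D)$ to a common symbol, and let $Ker_D(\sigma)$ be the set of pairs in $R_D$ unified by $\sigma$. An *optimal unifier* is a most general unifier (m.g.u.) of a maximal unifiable subset of $R_D$. We fix one optimal unifier $\eta$ for each such subset. The grammars $\eta(GF(D))$ form the set $OG(D)$.

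**Proposition 3.1.** (Buszkowski & Penn, 1990)
A grammar $G$ covers a sample $D$ iff $\sigma(GF(D))\subseteq G$ for some substitution $\sigma$. The set $OG(D)$ is finite, non-empty and computable from $D$.

**Proposition 3.2.** (see Kanazawa, 1998)
The relation $FL(G)\subseteq FL(G')$ is decidable. For each $k$, the class $\{FL(G): v(G)\le k\mathbf 1\}$ has finite elasticity.

## 4. Preordering Relations and Minimal Grammars

Let $\preceq$ be a preordering of grammars, with strict part $\prec$ and associated equivalence $\simeq$. The conditions of (Dziemidowicz-Gryz, 2015) are the following.

- **(G1)** If $G\sqsubseteq G'$, then $G\preceq G'$.
- **(G2)** For every sample $D$ and all substitutions $\alpha,\beta$: if $Ker_D(\alpha)=Ker_D(\beta)$, then $\beta(GF(D))\simeq\alpha(GF(D))$; if $Ker_D(\alpha)\subsetneq Ker_D(\beta)$, then $\beta(GF(D))\prec\alpha(GF(D))$.
- **(G3)** For every $G$, the class $\{FL(H):H\preceq G\}$ has finite elasticity.

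We also use a condition which coincides with (G3) when $\preceq$ is linear.

- **(G3′)** For every $G$, the class $\{FL(H):G\not\prec H\}$ has finite elasticity.

We call $\preceq$ *additive* if it is given by $G\preceq H\iff v(G)\preceq v(H)$ for a preordering of $\mathbb N^\Sigma$ such that, for all $u,w,d\in\mathbb N^\Sigma$:

- **(A1)** $u<w$ implies $u\prec w$;
- **(A2)** $u\preceq w$ iff $u+d\preceq w+d$.

An additive preordering satisfies (G1). It satisfies (G2) as well, since $v(\alpha(GF(D)))(c)$ is the number of classes into which $Ker_D(\alpha)$ divides $I_{GF(D)}(c)$.

The relation $\prec$ is a *weak order* if $u\prec w$ implies, for every $u'$, that $u\prec u'$ or $u'\prec w$. Equivalently, it is the strict part of a linear preordering. It is an *interval order* (Fishburn, 1970) if

$$u\prec w\ \text{ and }\ u'\prec w'\quad\text{imply}\quad u\prec w'\ \text{ or }\ u'\prec w .$$

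Equivalently, the sets $Up(u)=\{w:u\prec w\}$ are linearly ordered by inclusion. Every weak order is an interval order.

A grammar $G$ is *minimal for* $L$ if it covers $L$ and no $G'\prec G$ covers $L$. The class $\mathcal G_{min,\preceq}$ consists of the grammars $G$ which are minimal for $FL(G)$. A grammar minimal for $L$ is minimal for every superset of $L$ which it covers. In particular, it belongs to $\mathcal G_{min,\preceq}$.

A learning function is *minimizing* if its value on $\langle T_0,\dots,T_i\rangle$ is always minimal for $\{T_0,\dots,T_i\}$.

Let $MG(D)$ be the set of $\prec$-minimal elements of $OG(D)$.

**Lemma 4.1.**
Assume (G1) and (G2), and let $D$ be a sample.

(i) If $G$ covers $D$, then $H\preceq G$ for some $H\in MG(D)$.

(ii) Every member of $MG(D)$ is minimal for $D$.

(iii) If $G$ is minimal for $D$, then $FL(H)\subseteq FL(G)$ for some $H\in MG(D)$.

*Proof.* Let $G$ cover $D$. Take $\sigma$ with $\sigma(GF(D))\subseteq G$, and let $\eta$ be an m.g.u. of $Ker_D(\sigma)$. Then $\sigma=\gamma\circ\eta$ for some $\gamma$, and $Ker_D(\eta)=Ker_D(\sigma)$. Hence $\gamma$ witnesses $G'\sqsubseteq G$, where $G'=\eta(GF(D))$. So $G'\preceq G$ and $FL(G')\subseteq FL(G)$.

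If $Ker_D(\sigma)$ is a maximal unifiable subset of $R_D$, we may choose $\eta$ so that $G'\in OG(D)$. Otherwise extend it to a maximal one. By (G2) this gives $G''\in OG(D)$ with $G''\prec G'$. As $OG(D)$ is finite, (i) follows in both cases, and (ii) follows from (i).

If $G$ is minimal for $D$, the second case is impossible. Then $G'\in OG(D)$, and no member of $OG(D)$ is strictly below $G'$. This proves (iii). $\square$

A *selection function* $\mu$ chooses, from each finite non-empty set of grammars, a member whose language is inclusion-minimal among the languages of the members. It is the rule for breaking ties.

The learning function $\varphi_\mu$ is defined as follows. On $\langle T_0,\dots,T_i\rangle$ it repeats its previous conjecture if there is one and it generates $T_i$. Otherwise it outputs $\mu(MG(\{T_0,\dots,T_i\}))$. This function is conservative, and under (G1) and (G2) it is minimizing by lemma 4.1(ii).

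**Theorem 4.2.** (Dziemidowicz-Gryz, 2015)
If $\preceq$ is linear and satisfies (G1)–(G3), then $\varphi_\mu$ learns $\mathcal G_{min,\preceq}$ for every computable selection function $\mu$.

## 5. Classes of Minimal Grammars with Respect to Interval Orders

Call $G_0\in MG(D)$ *dominant* if $Up(G_1)\subseteq Up(G_0)$ for every $G_1\in MG(D)$.

**Lemma 5.1.**
Assume (G1), (G2) and (G3′). Suppose that, for every sample $D$, the language of $\mu(MG(D))$ is contained in the language of a dominant member of $MG(D)$. Then $\varphi_\mu$ learns $\mathcal G_{min,\preceq}$.

*Proof.* Let $G\in\mathcal G_{min,\preceq}$, and take a text for $L=FL(G)$. Each conjecture is minimal for a subset of $L$, so it is not strictly above $G$. By (G3′) and lemma 2.1, $\varphi_\mu$ converges to a grammar $H$ with $L\subseteq FL(H)$. We have $H=\mu(MG(D))$ for a sample $D\subseteq L$, so $H\in\mathcal G_{min,\preceq}$. Let $G_0\in MG(D)$ be dominant with $FL(H)\subseteq FL(G_0)$.

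Suppose that $G$ is not minimal for $D$. By lemma 4.1(i), $G_1\prec G$ for some $G_1\in MG(D)$, and hence $G_0\prec G$. But $G_0$ covers $L$, which contradicts $G\in\mathcal G_{min,\preceq}$.

So $G$ is minimal for $D$. By lemma 4.1(iii), some $H'\in MG(D)$ satisfies $FL(H')\subseteq L\subseteq FL(H)$. Since $\mu$ is a selection function, these three languages are equal. $\square$

Let $\trianglelefteq$ be a linear preordering of grammars such that

$$G\trianglelefteq G'\quad\text{implies}\quad Up(G')\subseteq Up(G).\tag{1}$$

We define a selection function $\mu_\trianglelefteq$. In the given set take a $\trianglelefteq$-least grammar $G_0$. Among the members whose languages are contained in $FL(G_0)$, take one whose language is inclusion-minimal. Both choices are made by a fixed effective enumeration of grammars.

**Theorem 5.2.**
Let $\preceq$ be any preordering satisfying (G1), (G2) and (G3′).

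(i) If $\prec$ is a weak order, then $\varphi_\mu$ learns $\mathcal G_{min,\preceq}$ for every selection function $\mu$.

(ii) If $\prec$ is an interval order, then a linear preordering satisfying (1) exists. For every such preordering $\trianglelefteq$, the function $\varphi_{\mu_\trianglelefteq}$ learns $\mathcal G_{min,\preceq}$. It is computable if $\preceq$ and $\trianglelefteq$ are decidable.

*Proof.* (i) Let $G_0,G_1\in MG(D)$ and $G_1\prec G$. Since $G_1\not\prec G_0$, we get $G_0\prec G$. Thus every member of $MG(D)$ is dominant, and lemma 5.1 applies.

(ii) The relation $Up(G')\subseteq Up(G)$ is itself a linear preordering satisfying (1). By (1), a $\trianglelefteq$-least member of $MG(D)$ is dominant, so lemma 5.1 applies again. Computability follows from propositions 3.1 and 3.2. $\square$

The next lemma verifies the additional assumptions for additive preorderings. The preordering and the subgroup in its proof are familiar from the theory of ordered groups (Pouzet & Zaguia, 2019).

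**Lemma 5.3.**
Let $\preceq$ be additive and $\prec$ an interval order. Then (G3) implies (G3′). If $\preceq$ is decidable, then some decidable linear preordering satisfies (1).

*Proof.* By (A2), $\preceq$ extends to a translation-invariant preordering of $\mathbb Z^\Sigma$. The extension satisfies (A1), its strict part is an interval order, and it is decidable if $\preceq$ is.

Fix $c\in\Sigma$ and let $u\not\prec w$. From $u\prec u+e_c$ and $w-e_c\prec w$ we get $w-e_c\prec u+e_c$, that is, $w\prec u+2e_c$. So, if $v(G')=v(G)+2e_c$, then $G\not\prec H$ implies $H\preceq G'$. This proves the first claim.

For $u,w\in\mathbb Z^\Sigma$ put $u\trianglelefteq w$ iff $Up(w)\subseteq Up(u)$, these sets being taken in $\mathbb Z^\Sigma$. This is a translation-invariant linear preordering, and the induced preordering of grammars satisfies (1). The set $Z=\{d: d\trianglelefteq 0\trianglelefteq d\}$ is a subgroup of $\mathbb Z^\Sigma$. It is finitely generated, hence decidable.

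If $u-w\in Z$, then both $u\trianglelefteq w$ and $w\trianglelefteq u$ hold. Otherwise $Up(u)\ne Up(w)$, and a search finds a vector belonging to exactly one of these two nested sets. This decides which set is larger. $\square$

## 6. Samples with Prescribed Minimal Grammars

Throughout this section $J$ is a finite non-empty set of *indices* and $\Lambda$ is a finite non-empty set of *labels*. For each $j\in J$ we are given a vector $u_j\in\mathbb N^\Sigma$ and a set $\Lambda_j\subseteq\Lambda$.

**Theorem 6.1.**
There are a vector $d\in\mathbb N^\Sigma$, samples $L_E\subseteq\Sigma^F$ for $E\subseteq\Lambda$, and grammars $G_j$ for $j\in J$, with the following properties.

- **(R1)** $L_E\subseteq L_{E'}$ iff $E\subseteq E'$.
- **(R2)** $v(G_j)=u_j+d$ and $FL(G_j)=L_{\Lambda_j}$.
- **(R3)** Let $E$ be contained in at least one of the sets $\Lambda_i$, and let $G$ cover $L_E$. Then there are $j\in J$ and $E'\subseteq\Lambda_j$ such that
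$$E\subseteq\Lambda_j,\qquad v(G_j)\le v(G),\qquad L_{E'}\subseteq FL(G),\qquad |\Lambda_j\setminus E'|\le |G|-|G_j|.$$

We first prove this over a larger alphabet $\Gamma$ with a *colouring* $\pi:\Gamma\to\Sigma$. For a grammar $H$ over $\Gamma$, let $v_\pi(H)(c)$ be the number of assignments to symbols of colour $c$. At the end of the section we encode $\Gamma$ in $\Sigma$.

We abbreviate

$$s[X_1,\dots,X_n]=(\dots(s,X_1)_1,\dots,X_n)_1,\qquad \langle A_1,\dots,A_n\rangle=(\dots(t/A_n)/\dots)/A_1 .$$

Thus $s[X_1,\dots,X_n]\in FL(H)$ iff $s$ has a type $\langle A_1,\dots,A_n\rangle$ with $A_i\in T_H(X_i)$ for all $i$.

Call a symbol *rigid* in $H$ if it has exactly one type. The construction rests on two observations.

- **(O1)** If $s[\dots,s',\dots]\in FL(H)$ and $s,s'$ are rigid, then the type of $s'$ is a proper subtype of the type of $s$.
- **(O2)** If $r[o],r[p]\in FL(H)$ and $o,p,r$ are rigid, then $o$ and $p$ have the same type.

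The first makes some savings of types incompatible with others. The second forces a grammar which saves types to generalize.

**The alphabet.** Let $m=|\Lambda|$. Choose an integer $k$ with $k\mathbf 1\ge u_j+m\mathbf 1$ for all $j$, and put

$$n_j=k(m+1-|\Lambda_j|)\mathbf 1-u_j\in\mathbb N^\Sigma .$$

The alphabet $\Gamma$ consists of the following distinct symbols.

- For each $j\in J$ there is a set $Q_j$ of *switches*, exactly $n_j(c)$ of them of colour $c$.
- For each label $\lambda$ and each colour $c$ there are $k$ *triples* $g=(o_g,p_g,r_g)$ of symbols of colour $c$. For these we write $\lambda(g)=\lambda$.
- The switches and the symbols $p_g$ are called *heads*. For each head $h$ there is a *marker* $z_h$ of the same colour.

**The samples.** Each head $h$ has a list $Arg(h)$ of symbols, which ends with $z_h$. Its other members, in any fixed order, are as follows.

- For $q\in Q_j$: all switches outside $Q_j$, and all $o_g$ with $\lambda(g)\notin\Lambda_j$.
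- For $p_g$: all members of all sets $Q_j$ with $\lambda(g)\notin\Lambda_j$.

Let $K_\emptyset$ consist of the structures $h[Arg(h)]$ for all heads $h$, and $r_g[o_g]$, $r_g[p_g]$ for all triples $g$. Every symbol of $\Gamma$ occurs in $K_\emptyset$.

An *interchange at* $g$ replaces one occurrence of $o_g$ by $p_g$, or conversely. Let $K_E$ be the closure of $K_\emptyset$ under interchanges at all $g$ with $\lambda(g)\in E$. This set is finite. It contains $o_g[Arg(p_g)]$ iff $\lambda(g)\in E$, so $K_E\subseteq K_{E'}$ iff $E\subseteq E'$.

Let $b\in\mathbb N^\Sigma$ count, in each colour, 2 for every switch, 4 for every triple and 1 for every marker. Put

$$d_0=b-k(m+1)\mathbf 1 .$$

There are $km$ triples of each colour and $m\ge1$, so $d_0\in\mathbb N^\Sigma$.

**Lemma 6.2.**
For each $j\in J$ there is a grammar $H_j$ over $\Gamma$ with $FL(H_j)=K_{\Lambda_j}$ which has:

- one assignment for each marker and each switch in $Q_j$, and two for every other switch;
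- three assignments for each triple with label in $\Lambda_j$, and four for every other triple.

Consequently $v_\pi(H_j)=b-n_j-k|\Lambda_j|\mathbf 1=u_j+d_0$.

*Proof.* We define a type $\theta(s)$ for every symbol $s$ other than the $r_g$, and a type $\tau(h)$ for every head $h$:

- $\tau(h)=\langle\theta(s_1),\dots,\theta(s_n)\rangle$, where $Arg(h)=s_1,\dots,s_n$;
- $\theta(q)=\tau(q)$ for $q\in Q_j$;
- $\theta(p_g)=\tau(p_g)$ for all $g$, and $\theta(o_g)=\tau(p_g)$ if $\lambda(g)\in\Lambda_j$;
- in all other cases $\theta(s)=x_s$, a variable used only for $s$.

The definition is not circular. The lists $Arg(q)$ with $q\in Q_j$, and $Arg(p_g)$ with $\lambda(g)\in\Lambda_j$, contain only symbols falling under the last clause. So $\tau$ is defined for these heads. Since no $p_g$ occurs in a list, $\theta$ is then defined on all members of all lists. This determines the remaining values.

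Let $H_j$ assign $\theta(s)$ to $s$ and $\tau(h)$ to $h$, and let it assign $\langle\theta(o_g)\rangle$ and $\langle\theta(p_g)\rangle$ to $r_g$. The numbers of assignments are as stated.

Every argument in a derivation of $H_j$ has a type $\theta(s)$, which is a variable or some $\tau(h)$. The types $\tau(h)$ are distinguished by their last arguments $x_{z_h}$. These last arguments also distinguish them from the types of the $r_g$.

A type of a compound structure is $t$, or it is $\langle\theta(s_i),\dots,\theta(s_n)\rangle$ for a proper non-empty final segment of some list $Arg(h')$. Such a type is not a variable. It is not $\tau(h)$ either, since the last argument would give $h=h'$ and then the numbers of arguments would differ.

Hence the only structure of type $\theta(s)$ is $s$ itself, except that $o_g$ and $p_g$ share their type when $\lambda(g)\in\Lambda_j$. The structures of type $t$ are therefore exactly those obtained from $K_\emptyset$ by interchanges at these triples. $\square$

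**Lemma 6.3.**
Let $E$ be contained in some $\Lambda_i$, and let a grammar $H$ over $\Gamma$ cover $K_E$. Then there are $j\in J$ and $E'\subseteq\Lambda_j$ such that

$$E\subseteq\Lambda_j,\qquad v_\pi(H_j)\le v_\pi(H),\qquad K_{E'}\subseteq FL(H),\qquad|\Lambda_j\setminus E'|\le|H|-|H_j| .$$

*Proof.* First observe that the conclusion holds whenever

$$v_\pi(H)\ge d_0+k\mathbf 1.\tag{2}$$

Indeed, take any $j$ with $E\subseteq\Lambda_j$. By the choice of $k$, (2) gives $v_\pi(H)\ge v_\pi(H_j)+m\mathbf 1$, so $E'=\emptyset$ will do.

Every symbol has at least one type in $H$. Call a triple *tight* if its three symbols are rigid. A triple which is not tight has at least four assignments. If $g$ is tight, then by (O2) $o_g$ and $p_g$ have the same type, so $FL(H)$ is closed under interchanges at $g$.

If no switch is rigid, then $v_\pi(H)\ge b-km\mathbf 1$, which is (2).

Assume now that some $q\in Q_j$ is rigid. For a switch $q'\notin Q_j$, the set $K_\emptyset$ contains structures $q[\dots,q',\dots]$ and $q'[\dots,q,\dots]$. By (O1), $q'$ is not rigid. For a triple $g$ with $\lambda(g)\notin\Lambda_j$, it contains structures $q[\dots,o_g,\dots]$ and $p_g[\dots,q,\dots]$. By (O1) and (O2), $g$ is not tight. Thus every switch, marker and triple has at least as many assignments in $H$ as in $H_j$.

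Suppose that some label $\lambda$ lies in $E\setminus\Lambda_j$, and let $\lambda(g)=\lambda$. For both $s=o_g$ and $s=p_g$, the set $K_E$ contains structures $q[\dots,s,\dots]$ and $s[\dots,q,\dots]$. By (O1), neither $o_g$ nor $p_g$ is rigid. So $g$ has at least five assignments in $H$, against four in $H_j$. There are $k$ such triples of each colour. Hence $v_\pi(H)\ge v_\pi(H_j)+k\mathbf 1$, and (2) holds.

It remains to consider $E\subseteq\Lambda_j$. Let $E'$ be the set of labels in $\Lambda_j$ all of whose triples are tight. Then $K_{E'}\subseteq FL(H)$. Each label in $\Lambda_j\setminus E'$ has a triple with at least four assignments in $H$, against three in $H_j$. This gives the last inequality. $\square$

*Proof of theorem 6.1.* Fix $a\in\Sigma$. Choose $\ell\ge1$ and distinct words $\omega(s)\in\{1,2\}^\ell$ for $s\in\Gamma$.

Let $\hat s$ be obtained from the symbol $\pi(s)$ by reading $\omega(s)$ from left to right, applying $X\mapsto(X,a)_1$ for each letter 1 and $X\mapsto(a,X)_2$ for each letter 2. For $X\in\Gamma^F$, let $\hat X$ result from replacing every symbol $s$ by $\hat s$.

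Every structure is, in a unique way, a symbol applied successively to a sequence of arguments, each in a given direction. In $\hat X$ the first $\ell$ directions determine the corresponding symbol of $X$, and the later arguments encode the arguments of that symbol. So the encoding is injective. Put

$$L_E=\{\hat X:X\in K_E\},\qquad d=d_0+e_a .$$

Then (R1) holds.

To prove (R2), take a variable $y$ not occurring in $H_j$. For a type $A$ define $A^\omega$ by $A^{\omega}=A$ for the empty word, $A^{1\omega}=A^\omega/y$ and $A^{2\omega}=y\backslash A^\omega$. Let $G_j$ assign $y$ to $a$, and $A^{\omega(s)}$ to $\pi(s)$ whenever $H_j$ assigns $A$ to $s$. These assignments are distinct, so $v(G_j)=v_\pi(H_j)+e_a=u_j+d$.

Every type of $X$ in $H_j$ is a type of $\hat X$ in $G_j$. Conversely, the only structure of type $y$ in $G_j$ is $a$. Suppose that a structure has a type $B$ in which $y$ does not occur. It is then a symbol of some type $A^{\omega(s)}$ applied to at least $\ell$ arguments. The first $\ell$ applications form $\hat s$, and the later arguments have types without $y$. By induction on its size, the structure is $\hat X$ for some $X$ with $B\in T_{H_j}(X)$. Taking $B=t$ gives $FL(G_j)=L_{\Lambda_j}$.

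To prove (R3), let $G$ cover $L_E$. Define a grammar $H$ over $\Gamma$ by $I_H(s)=T_G(\hat s)$. Then $T_H(X)=T_G(\hat X)$ for all $X$. In particular, $H$ covers $K_E$.

Each $A\in I_H(s)$ arises from some $B\in I_G(\pi(s))$ by $\ell$ applications, in the directions $\omega(s)$, to types of $a$. The type $B$ determines $\omega(s)$, hence $s$, and it determines $A$. So choosing one $B$ for each pair $(s,A)$ maps the assignments of $H$ of colour $c$ injectively into $I_G(c)$.

Every chosen $B$ has a type of $a$ as a proper subtype. Therefore a shortest member of the non-empty set $I_G(a)$ is never chosen. We obtain

$$v(G)\ge v_\pi(H)+e_a,\qquad\text{and so}\qquad |H|-|H_j|\le|G|-|G_j|\ \text{ for all } j.$$

Now (R3) follows from lemma 6.3. $\square$

## 7. Lower Bounds for Additive Preordering Relations

In this section $\preceq$ is additive. In the setting of theorem 6.1, call an index $j$ *best for* $E$ if $E\subseteq\Lambda_j$ and there is no $i$ with $E\subseteq\Lambda_i$ and $u_i\prec u_j$.

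**Lemma 7.1.**

(i) If $j$ is best for $E$, then $G_j$ is minimal for $L_E$. In particular, $G_j\in\mathcal G_{min,\preceq}$.

(ii) If $E$ is contained in some $\Lambda_i$ and $G$ is minimal for $L_E$, then $L_{\Lambda_j}\subseteq FL(G)$ for some $j$ which is best for $E$.

*Proof.* By (A2) and (R2), $G_i\prec G_j$ iff $u_i\prec u_j$. By (R1) and (R2), $G_j$ covers $L_E$ iff $E\subseteq\Lambda_j$.

(i) Suppose that $G\prec G_j$ covers $L_E$. By (R3) and (A1) there is $i$ with $E\subseteq\Lambda_i$ and $G_i\preceq G\prec G_j$. So $j$ is not best for $E$.

(ii) Take $j$ and $E'$ from (R3). Since $G_j$ covers $L_E$, the minimality of $G$ and (A1) give $v(G)=v(G_j)$. Hence $E'=\Lambda_j$. Moreover $G_j\simeq G$, so $j$ is best for $E$. $\square$

**Theorem 7.2.**
Let $\preceq$ be additive, and suppose that $\prec$ is not an interval order. For every $n\ge1$ there are $2n$ finite languages, generated by members of $\mathcal G_{min,\preceq}$, with the following property. Every minimizing learning function which identifies all of them makes at least $n$ retractions on some text for one of them.

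*Proof.* Take vectors with

$$u^1\prec w^1,\qquad u^2\prec w^2,\qquad u^1\not\prec w^2,\qquad u^2\not\prec w^1,$$

and an integer $M$ greater than all their coordinates. For each *round* $\rho=1,\dots,n$ take three labels $\alpha_\rho^1,\alpha_\rho^2,\beta_\rho$. Let $E_\rho$ be the set of all labels of the rounds before $\rho$. Apply theorem 6.1 with four indices for each round:

| index | vector | set of labels |
|---|---|---|
| $(\rho,1)$ | $u^1+\rho M\mathbf 1$ | $E_\rho\cup\{\alpha^2_\rho,\beta_\rho\}$ |
| $(\rho,2)$ | $u^2+\rho M\mathbf 1$ | $E_\rho\cup\{\alpha^1_\rho,\beta_\rho\}$ |
| $(\rho,3)$ | $w^1+\rho M\mathbf 1$ | $E_\rho\cup\{\alpha^1_\rho\}$ |
| $(\rho,4)$ | $w^2+\rho M\mathbf 1$ | $E_\rho\cup\{\alpha^2_\rho\}$ |

No set of an earlier round contains $E_\rho$. Every vector of a later round is componentwise greater than every vector of round $\rho$. So only indices of round $\rho$ matter in the following two observations.

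- Only $(\rho,1)$ and $(\rho,2)$ can be best for $E_\rho$, because $u^1\prec w^1$ and $u^2\prec w^2$.
- The index $(\rho,3)$ is best for its own set, because its only competitor is $(\rho,2)$ and $u^2\not\prec w^1$. The same holds for $(\rho,4)$ by symmetry.

Put $L_{\rho,\varepsilon}=L_{E_\rho\cup\{\alpha_\rho^\varepsilon\}}$ for $\varepsilon=1,2$. By lemma 7.1(i), these $2n$ languages are generated by members of $\mathcal G_{min,\preceq}$. By lemma 7.1(ii) and (R1), every grammar minimal for $L_{E_\rho}$ generates a proper superset of $L_{\rho,1}$ or of $L_{\rho,2}$.

Let a minimizing $\varphi$ identify all the languages $L_{\rho,\varepsilon}$. Suppose that we have a finite sequence of members of $L_{E_\rho}$ on which $\varphi$ makes at least $\rho-1$ retractions; for $\rho=1$ take the empty sequence. Extend it so that its set of terms is exactly $L_{E_\rho}$. The conjecture $G$ of $\varphi$ is now minimal for $L_{E_\rho}$, so $L_{\rho,\varepsilon}\subsetneq FL(G)$ for some $\varepsilon$.

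Continue the sequence to a text for $L_{\rho,\varepsilon}$. The function must abandon $G$. The first step at which it does so is a retraction, since all the data belong to $FL(G)$.

If $\rho=n$, this text is the required one. Otherwise cut it just after that step. All its terms lie in $L_{\rho,\varepsilon}\subseteq L_{E_{\rho+1}}$, and we pass to the next round. $\square$

**Theorem 7.3.**
Let $\preceq$ be additive, and suppose that $\prec$ is not a weak order. Then there is a computable selection function $\mu$ such that $\varphi_\mu$ does not learn $\mathcal G_{min,\preceq}$.

*Proof.* Take vectors with $u_1\prec u_2$, $u_1\not\prec u_3$ and $u_3\not\prec u_2$. Then also $u_2\not\prec u_3$. Apply theorem 6.1 with

$$\Lambda_1=\{\alpha\},\qquad\Lambda_2=\{\beta\},\qquad\Lambda_3=\{\beta,\gamma\},$$

and put $D=L_\emptyset$. The index 3 is best for $\emptyset$. The index 2 is best for $\{\beta\}$ but not for $\emptyset$. Thus $G_3$ is minimal for $D$, and $G_2\in\mathcal G_{min,\preceq}$.

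Among the members of a given set whose languages are inclusion-minimal, let $\mu$ choose the first which does not cover $D$. If there is none, let it choose the first whose language is contained in $FL(G_3)$. If there is none of those either, let it choose the first. By proposition 3.2, $\mu$ is computable.

Present all members of $D$. The conjecture $H$ of $\varphi_\mu$ is then minimal for $D$, and $H=\mu(MG(D'))$ for a sample $D'\subseteq D$. Since $H$ covers $D$, the definition of $\mu$ shows that all members of $MG(D')$ with inclusion-minimal languages cover $D$. Hence every member of $MG(D')$ covers $D$.

It follows that no member of $MG(D')$ is strictly below $G_3$. By lemma 4.1(i), $G_3$ is minimal for $D'$. By lemma 4.1(iii) and the definition of $\mu$, we get $FL(H)\subseteq FL(G_3)=L_{\{\beta,\gamma\}}$.

By lemma 7.1(ii), $FL(H)$ contains $L_{\{\alpha\}}$ or $L_{\{\beta,\gamma\}}$. The first possibility is excluded by (R1). Thus

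$$D\subseteq FL(G_2)\subsetneq FL(H),$$

and the conservative function $\varphi_\mu$ does not identify $FL(G_2)$. $\square$

**Theorem 7.4.**
Let $\preceq$ be an additive preordering satisfying (G3).

(i) The function $\varphi_\mu$ learns $\mathcal G_{min,\preceq}$ for every computable selection function $\mu$ iff $\prec$ is a weak order.

(ii) The following are equivalent:

- (a) $\prec$ is an interval order;
- (b) $\varphi_\mu$ learns $\mathcal G_{min,\preceq}$ for some selection function $\mu$;
- (c) some conservative minimizing function learns $\mathcal G_{min,\preceq}$;
- (d) for some $n$, some minimizing function learns $\mathcal G_{min,\preceq}$ with at most $n$ retractions on every text for a language of this class.

(iii) If (a) holds and $\preceq$ is decidable, then the function $\varphi_\mu$ in (b) can be taken computable.

*Proof.* Theorem 5.2 and lemma 5.3 give the "if" part of (i), the implication (a)⇒(b), and (iii). Theorem 7.3 gives the "only if" part of (i). The implications (b)⇒(c)⇒(d) are immediate, and (d)⇒(a) follows from theorem 7.2. $\square$

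Kanazawa's minimal grammars form the class $\mathcal G_{min,\preceq_K}$, where $G\preceq_K H$ iff $v(G)\le v(H)$. For this preordering we can relax the minimality of conjectures. Let $\delta\in\mathbb N$. Call $G$ *$\delta$-minimal for* $D$ if $G$ covers $D$ and every $G'$ which covers $D$ with $v(G')\le v(G)$ satisfies $|G|-|G'|\le\delta$. For $\delta=0$ this is minimality with respect to $\preceq_K$.

**Theorem 7.5.**
Let $|\Sigma|\ge2$ and $\delta\in\mathbb N$. No conservative learning function whose conjectures are always $\delta$-minimal for the data learns $\mathcal G_{min,\preceq_K}$.

*Proof.* Let $e^1,e^2$ be two distinct unit vectors. Let $\Lambda$ be the union of disjoint sets $P^1,P^2$ with $\delta+2$ elements each. Apply theorem 6.1 with the following indices:

- an index $\varepsilon\in\{1,2\}$ with vector $e^\varepsilon$ and set $P^{3-\varepsilon}$;
- for each $\lambda\in P^\varepsilon$, an index $\lambda$ with vector $(\delta+2)e^\varepsilon$ and set $\{\lambda\}$.

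The index $\lambda\in P^\varepsilon$ is best for $\{\lambda\}$, since its only competitor has the vector $e^{3-\varepsilon}$. So every $L_{\{\lambda\}}$ is the language of a member of $\mathcal G_{min,\preceq_K}$.

Present $L_\emptyset$ to the learning function, and let $G$ be its conjecture. Take $j$ and $E'$ from (R3).

If $j=\lambda\in P^\varepsilon$, then $v(G_\varepsilon)\le v(G_\lambda)\le v(G)$ and $|G|-|G_\varepsilon|\ge\delta+1$. This contradicts $\delta$-minimality, since $G_\varepsilon$ covers $L_\emptyset$.

So $j\in\{1,2\}$. Now $\delta$-minimality gives $|G|-|G_j|\le\delta$, and hence $|E'|\ge2$. For any $\lambda\in E'$ we obtain $L_\emptyset\subseteq L_{\{\lambda\}}\subsetneq FL(G)$. Being conservative, the function does not identify $L_{\{\lambda\}}$. $\square$

We close with examples of the three cases. Each preordering below is additive. In each, only finitely many vectors lie below a given one, so (G3) holds by proposition 3.2.

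**Example 1**

Let $G\preceq H$ iff $|G|\le|H|$. This preordering is linear, so every selection function works. The same holds if equal totals are compared lexicographically, as in the relation $\preceq_1$ of (Dziemidowicz-Gryz, 2015).

**Example 2**

Let $\Sigma=\{a,b\}$ and $f(u)=2u(a)+3u(b)$. Put

$$u\preceq w\quad\text{iff}\quad u=w\ \text{ or }\ f(u)+2\le f(w).$$

The sets $Up(u)$ are nested, so $\prec$ is an interval order. It is not a weak order, because $(1,0)\prec(2,0)$ while $(0,1)$ is incomparable with both. By theorem 7.4, $\mathcal G_{min,\preceq}$ is learned by $\varphi_\mu$ for one computable selection function and is not learned by $\varphi_\mu$ for another.

**Example 3**

Let $a,b\in\Sigma$ be distinct. We have $e_a\prec_K2e_a$ and $e_b\prec_K2e_b$, but $e_a\not\prec_K2e_b$ and $e_b\not\prec_K2e_a$. So $\prec_K$ is not an interval order. The first round in the proof of theorem 7.2 gives a sample $D$ such that every grammar minimal for $D$ generates a proper superset of the language of another member of $\mathcal G_{min,\preceq_K}$ covering $D$. Hence theorem 4.2 does not extend to Kanazawa's minimal grammars, whichever selection function is used.
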